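# Dynamic slicing of a basket VWAP trade in whole lots

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trader tracks the VWAP of $N$ stocks, reacts to market volume as it arrives, buys only whole lots, and never sells. We determine the worst-case growth rate of the root mean squared execution error that whole lots add. There is no market impact or stock-specific risk, and factor loadings are, up to a bounded scale factor, a bounded $C^2$ function of $k$ known stock characteristics. If the number of lots is polynomial in $N$, the rate is at most polylogarithmic for $k\le2$, is $N^{1/3+o(1)}$ for $k=3$, and is $N^{1/2-o(1)}$ for $k\ge4$. The upper bounds come from rules that convert any divisible strategy into whole lots in real time, without a model of volume or covariance. The lower bounds apply to every strategy and need only $k+2$ factors. For constant covariance with bounded variances, three factors always allow a polylogarithmic error, while with six factors the worst-case exponent is that of rounding each stock independently.

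*JEL classification:* C61; G23; G24

*Keywords:* VWAP trade; Optimal trade execution; Minimum trading unit; Online discrepancy

## 1. Introduction

A broker who guarantees the volume-weighted average price (VWAP) of a basket would like to buy each stock in proportion to its market volume. Small orders cannot be split that finely, because stocks trade in lots. If $N$ stocks are rounded independently, their errors add up to a standard deviation of order $\sqrt N$. This paper asks how much of that error can be removed by coordinating the stocks when the schedule must react to the market.

Konishi (2002) derived the optimal static whole-lot schedule for one stock. For baskets he showed, with an explicit two-stock solution, that staggering the executions of correlated stocks lowers the error. He left dynamic strategies open. Later studies, including Guéant and Royer (2014), Frei and Westray (2015), Busseti and Boyd (2015) and Mitchell et al. (2020), develop VWAP execution with trading costs and dynamic control, but treat shares as divisible. They do not tell us whether the gain from staggering survives in a large basket that is traded dynamically.

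We study this question in a factor model without market impact or stock-specific risk. Loadings are smooth functions of $k$ characteristics, such as size and book-to-market, in the spirit of Connor and Linton (2007). Up to factors $N^{o(1)}$, and with polynomially many lots, the worst-case error caused by whole lots is $1$ for $k\le2$, $N^{1/3}$ for $k=3$, and $N^{1/2}$ for $k\ge4$. Thus staggering can remove almost all of the error with two characteristics, and in the worst case almost none of it with four.

The closest mathematical work is in discrepancy theory. Bárány and Grinberg (1981) sign a known sequence of bounded vectors so that its partial sums stay bounded in terms of the dimension. Alweiss et al. (2021) and Kulkarni et al. (2024) lose only logarithmic factors when an exogenous sequence is revealed gradually. Russo and Wei (2026) obtain logarithmic bounds for placing such a sequence in an array. Gupta et al. (2022) let vectors depart, but allow signs to be revised. Cembrano et al. (2025) round cumulative entitlements in real time and measure each coordinate separately.

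Our problem differs in that a purchase is irreversible, one stock may stand in for another, and the order in each stock runs out. This combination forces a polynomial error in fixed dimension, even for randomized strategies facing exogenous volume. To our knowledge, neither this obstruction nor the matching upper bounds were known. The known tools that we use are credited where they appear.

Section 2 sets up the model and states the main theorem. Section 3 constructs the slicing rule. Section 4 gives the lower bounds and treats constant covariance. Section 5 concludes, and the longer proofs are in the appendices.

## 2. Formulation of dynamic slicing

The session is $[0,1]$. The trader must buy a positive integer number $v_i$ of lots of stock $i$. Let $V_i(t)$ be the accumulated market volume of that stock. It is right continuous and nondecreasing, with $V_i(1)>0$, and it may include auctions at times $0$ and $1$. The schedule that reproduces the market VWAP is
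$$m_i(t)=v_iV_i(t)/V_i(1).$$
The price of one lot follows $dP_i(t)=\langle\sigma_i(t),dB(t)\rangle$, where $B$ is a $d$-dimensional Brownian motion. The trader does not affect the market.

A *divisible strategy* $y$ consists of nonnegative, right continuous, nondecreasing processes $y_i$ with $y_i(1)=v_i$. It may use past and present market information, and private random numbers independent of the market. A *whole-lot strategy* is one that takes integer values. We measure a strategy by
$$\mathcal E(y)=\Big(E\int_0^1\Big|\sum_i\big(y_i(t)-m_i(t)\big)\sigma_i(t)\Big|^2dt\Big)^{1/2}.\tag{1}$$
The vector inside the norm is the *exposure*. The square of (1) is the criterion in Eq. (7) of Konishi (2002), in money units and with the trader's share of market volume neglected. The *lot-size error* of a market is
$$\inf_{n\text{ whole-lot}}\mathcal E(n)-\inf_{y\text{ divisible}}\mathcal E(y).$$
This difference excludes the error that a trader would suffer even with divisible shares.

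Put $I=[0,1]^k$. Call $g:I\to\mathbb R^d$ *regular* if it is $C^2$ and all its partial derivatives of orders $0$, $1$ and $2$ have Euclidean norm at most one.

**Assumption 1.** Each stock has known characteristics $x_i\in I$ and a known weight $w_i\in(0,1]$, and
$$\sigma_i(t)=w_i\beta_t(x_i),$$
where $\beta_t$ is regular. The map $\beta_t$ may be random, time dependent and correlated with volume. The number of factors $d$ is arbitrary.

For $M\ge N\ge3$, let $\Delta_k(N,M)$ be the supremum of the lot-size error over markets that satisfy Assumption 1, with at most $N$ stocks and at most $M$ lots in total. Throughout, $c$ and $C$ denote positive constants that depend only on $k$.

**Theorem 1.** *The worst-case lot-size error $\Delta_k(N,M)$ satisfies the following bounds.*

| Characteristics | Lower bound | Upper bound |
|---|---|---|
| $k\le2$ | $1/2$ | $C\log^{10}M$ |
| $k=3$ | $cN^{1/3}/\log^CN$ | $CN^{1/3}\log^{10}M$ |
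| $k=4$ | $cN^{1/2}e^{-C\sqrt{\log N}}$ | $N^{1/2}/2$ |
| $k\ge5$ | $cN^{1/2}/\log^CN$ | $N^{1/2}/2$ |

Two of these bounds are elementary. One lot with $m_1=1/2$ on $[0,1)$ gives the lower bound $1/2$. For the upper bound $N^{1/2}/2$, put $n_i=\lfloor y_i+\theta_i\rfloor$ with independent $\theta_i$ uniform on $[0,1)$. Given the market and $y$, the differences $n_i-y_i$ are independent and centered, with variance at most $1/4$. Minkowski's inequality then gives $\mathcal E(n)\le\mathcal E(y)+N^{1/2}/2$. The next two sections prove the other bounds.

## 3. Derivation of the slicing rule: at most three characteristics

**Proposition 1.** *Let $k\in\{2,3\}$, and fix a basket $(x_i,w_i,v_i)$ with at most $N$ stocks and $M$ lots. There is a randomized rule that turns any divisible path $y$ into a whole-lot path $n$, using only the values of $y$ up to the current time, with the following property. For every fixed $y$, every $t$ and every regular $g$,*
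$$\Big(E\Big|\sum_i\big(n_i(t)-y_i(t)\big)w_ig(x_i)\Big|^2\Big)^{1/2}\le CN^{1-2/k}\log^{10}M.\tag{2}$$
*Moreover, $E(n_i(t)-y_i(t))^2\le C\log^6M$ for every $i$.*

*Proof.* The rule is given below. See Appendix D for its analysis.

Apply the rule, with fresh random numbers, to any divisible strategy $y$. Condition on the market and on $y$, and take $g=\beta_t$. Minkowski's inequality bounds $\mathcal E(n)-\mathcal E(y)$ by the right side of (2). This gives the remaining upper bounds of Theorem 1, with $k=1$ treated as a special case of $k=2$. The trader never needs to know $\beta_t$.

### 3.1. Example: identical stocks

Take $N$ stocks with $\sigma_i=1$ and one lot each, with $N$ even. Half of each stock's volume trades at the opening, and the trader buys $N/2$ lots. At midday each stock independently finishes its volume with probability $1/2$.

Suppose that the trader completes every stock whose volume has finished. The remaining exposures of $\pm1/2$ then have a symmetric sum with variance $N/16$. When this sum is positive, it cannot be removed without selling. A trader who treats the stocks as interchangeable, however, keeps the exposure within $1/2$.

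A good rule must therefore let one stock stand in for another. When stocks differ, each substitution leaves a residue, and our task is to make these residues of second order.

### 3.2. Grouping, routing and rounding

Each lot $l$ inherits the characteristics $x_l$ and weight $w_l$ of its stock. For a set $U$ of lots, write
$$w(U)=\sum_{l\in U}w_l,\qquad \nu(U)=\sum_{l\in U}w_l\delta_{x_l}.$$
Let $\mathcal C$ consist of the restrictions to $I$ of convex 1-Lipschitz functions $f$ on $\mathbb R^k$ with $|f(0)|\le1$. For a signed measure $\mu$, put
$$\|\mu\|=\sup_{f\in\mathcal C}\Big|\int f\,d\mu\Big|.$$
For the rest of this section $k\in\{2,3\}$. Then $|f|\le3$ for all $f\in\mathcal C$, and $\mathcal C$ contains $1$ and $|x|^2/4$.

For a group $G$ of lots, let $\bar x_G$ be the plain mean of its characteristics and $z_G$ their $w$-weighted mean. Its Jensen gap is
$$\Gamma_G(f)=\sum_{l\in G}f(x_l)-|G|f(\bar x_G).$$

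**Proposition 2.** *Let $U$ be any set of $n\ge1$ lots.*

*(a) For every integer $L\ge2$, the set $U$ contains $\lfloor n/L\rfloor$ disjoint groups of $L$ lots such that*
$$\sup_{f\in\mathcal C}\sum_G\Gamma_G(f)\le CL^2n^{1-2/k}\log^2(2n).$$

*(b) Some $S\subset U$ satisfies $\|\nu(S)-\tfrac12\nu(U)\|\le Cn^{1-2/k}\log^3(2n)$.*

*(c) For every group $G$ and every $f\in\mathcal C$,*
$$0\le\sum_{l\in G}w_lf(x_l)-w(G)f(z_G)\le\Gamma_G(f).$$

*Proof.* See Appendix A.

The next statement moves demand from one set of locations to another. It follows from the duality for barycentric transport (Strassen, 1965; Gozlan et al., 2017).

**Proposition 3.** *Let $\mu=\sum_a\mu_a\delta_{z_a}$ and $\lambda=\sum_b\lambda_b\delta_{z_b}$ be finite sums on $I$ with positive coefficients and equal total mass. There is a stochastic matrix $K$ with $\sum_a\mu_aK_{ab}=\lambda_b$ such that, for all regular $g$,*
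$$\sum_a\mu_a\Big|\sum_bK_{ab}g(z_b)-g(z_a)\Big|\le C\|\mu-\lambda\|.$$

*Proof.* See Appendix B.

Because the norm is inside the sum over $a$, this bound is useful whatever the order in which demand arrives.

The last tool cuts a flow into indivisible *tickets*, ignoring the limits on supply. It adapts the self-balancing walk of Alweiss et al. (2021). We apply it in a reproducing kernel Hilbert space, as do Dwivedi and Mackey (2024). Write $\Lambda=\log M$.

**Proposition 4.** *Take at most $M$ nodes $a$, with ticket sizes $\omega_a\in(3/4,1]$ and vectors $\phi_a$ of norm at most one in a Hilbert space. There is a randomized non-anticipating rule that turns nonnegative, nondecreasing, right continuous inflows $F_a$ into processes $T_a$ of the same kind, with values in $\omega_a\mathbb Z$. For any fixed inflows with $\sum_aF_a(1)\le2M$, any $t$ and any unit vector $\theta$, it satisfies*
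$$\Pr\Big(\Big|\sum_a\big(T_a(t)-F_a(t)\big)\langle\phi_a,\theta\rangle\Big|>71\Lambda\Big)\le M^{-8}.$$

*Proof.* See Appendix C.

### 3.3. Preparation before the opening

Treat each weight class $(3/4)^{p+1}<w_i\le(3/4)^p$ separately, and rescale it. The bounds (2) for the classes form a geometric series, so we may assume $w_i\in(3/4,1]$. Put
$$L=\lceil C_1\Lambda^3\rceil,\qquad R=C_2\Lambda^9N^{1-2/k},$$
where first $C_1$ and then $C_2$ are chosen large.

We arrange the lots in nodes on levels $0,\dots,J$. A node $a$ has a location $z_a$, a set of lots, a ticket size $\omega_a$, and a planned inflow $\lambda_a$. Its planned outflow $\mu_a$ is $\lambda_a$ minus the weight of its lots.

Level $0$ has one node for each stock $i$. This node holds $(v_i-L)_+$ lots of the stock, and has $z_a=x_i$, $\omega_a=w_i$ and $\lambda_a=w_iv_i$. Let $U_1$ be the set of all other lots, so that $|U_1|\le\min(M,NL)$.

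For $j\ge1$, stop and put $J=j-1$ if $w(U_j)<40R$. Otherwise take the subset of $U_j$ given by Proposition 2(b). Remove fewer than $L$ lots to make its size a multiple of $L$, and call the result $S_j$. Partition $S_j$ by Proposition 2(a). By the choice of $R$,
$$\|\nu(S_j)-\tfrac12\nu(U_j)\|\le R,\qquad\sup_{f\in\mathcal C}\sum_G\Gamma_G(f)\le R.\tag{3}$$
Each group $G$ becomes a node of level $j$, with location $z_G$, ticket size $1$ and planned inflow
$$\lambda_G=c_jw(G),\qquad c_j=w(U_j)/w(S_j).$$
Put $U_{j+1}=U_j\setminus S_j$.

By (3), $w(S_j)/w(U_j)$ lies in $[19/40,21/40]$. Hence $J\le3\Lambda$ and $c_j>1.9$. It follows that every node that holds lots, on any level, satisfies
$$\lambda_a\ge\omega_a\cdot(\text{number of lots at }a)+0.4L,\qquad\mu_a\ge0.6L.\tag{4}$$

Let $\lambda^j=\sum\lambda_a\delta_{z_a}$ and $\mu^j=\sum\mu_a\delta_{z_a}$, summed over level $j$. For $j\ge1$, let $\bar\nu_j=\sum_Gw(G)\delta_{z_G}$. Proposition 2(c) gives $\|\bar\nu_j-\nu(S_j)\|\le R$, and (3) gives $|c_j-2|w(S_j)\le2R$. From
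$$\lambda^j-\nu(U_j)=(c_j-2)\bar\nu_j+2\big(\bar\nu_j-\nu(S_j)\big)+\big(2\nu(S_j)-\nu(U_j)\big)$$
we obtain $\|\lambda^j-\nu(U_j)\|\le10R$, and then $\|\mu^j-\nu(U_{j+1})\|\le11R$. Also $\mu^0=\nu(U_1)$. Therefore $\mu^{j-1}$ and $\lambda^j$ both have mass $w(U_j)$, and
$$\|\mu^{j-1}-\lambda^j\|\le21R.\tag{5}$$
Connect level $j-1$ to level $j$ by the matrix $K$ of Proposition 3.

Let $\Pi_{ab}$ be the probability that the Markov chain with these transitions visits $b$ when it starts at $a$, with $\Pi_{aa}=1$. Then $\sum_b\Pi_{ab}^2\le J+1$.

Since $k\le3$, point evaluation is bounded on the Sobolev space $H^2(I)$. So there are $\Phi(x)\in H^2(I)$ with $\|\Phi(x)\|_{H^2}\le C$ and $f(x)=\langle f,\Phi(x)\rangle$ for all $f\in H^2(I)$. Give node $a$ the vector
$$\phi_a=\frac{\big(\Phi(z_a),(\Pi_{ab})_b\big)}{C\sqrt\Lambda},\tag{6}$$
where $C$ makes its norm at most one. The first component controls factor exposure. The second prevents rounding errors from piling up at later nodes.

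### 3.4. Execution during the session

The inflow of the level-$0$ node of stock $i$ is $F_a(t)=w_iy_i(t)$. Each level runs an independent copy of the rule in Proposition 4, with the vectors (6). A level-$0$ node that holds no lots is exempt, and sets $T_a=F_a$.

Each node puts its lots in an independent, uniformly random order. Each ticket buys the next lot, if one is left. The outflow is
$$O_a(t)=T_a(t)-(\text{weight bought at }a\text{ by time }t).$$
It is nondecreasing, because no lot weighs more than its ticket. The inflows of the next level are $F_b=\sum_aO_aK_{ab}$. The outflow of level $J$ is ignored, and all remaining lots are bought at the close.

## 4. Limits of slicing: three or more characteristics

### 4.1. A market in which substitution fails

Fix $k\ge3$ and integers $0=p_0<p_1<\dots<p_J=p$. The letter $J$ now counts the scales of the construction. Put $q_j=2^{p_j}$ and $N=q_J^k$.

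Generation $0$ is the interval $[0,1]$. Cut each interval of generation $j-1$ into $2q_j/q_{j-1}$ equal closed pieces. The odd-numbered pieces form generation $j$. They have length $2^{-j}/q_j$, and are at least that far apart. A *$j$-cube* is a product of $k$ intervals of generation $j$.

Place one stock at the lower corner of each $J$-cube, with $v_i=w_i=1$ and
$$\sigma_i=(1,x_i,|x_i|^2)/(k+1)\in\mathbb R^{k+2}.$$
These loadings satisfy Assumption 1.

We describe volume by the remaining fractions $r_i=1-m_i$. Start with $r_i^J=1/2$. For $j=J,\dots,1$, toss a fair coin for each pair consisting of a coordinate and an interval of generation $j$. A $j$-cube *survives* if the coins of all its $k$ sides show heads. Set $r_i^{j-1}=r_i^j$ if the $j$-cube of $x_i$ survives, and $r_i^{j-1}=0$ otherwise.

Independently, draw $(h,l,\tau)$ uniformly from $\{0,\dots,J-1\}\times\{1,\dots,k\}\times[0,1]$. Divide $[0,1)$ into $J+2$ equal half-open periods. The market passes through the states $r^J,r^{J-1},\dots,r^h$, one per period. It then enters the *test* state
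$$r_i=r_i^h\,1\{x_{il}>\tau\},$$
and stays there until the close.

The trader sees each set of coins when it takes effect, and sees $(h,l,\tau)$ when the test begins. The Brownian motion is independent of volume. Since $m$ is observed, the divisible strategy $y=m$ has zero error.

**Proposition 5.** *In this market every whole-lot strategy $n$ satisfies*
$$\mathcal E(n)\ge\frac{c\,\vartheta^J\sqrt N}{JA},\qquad\text{where}\quad\vartheta=\tfrac12\,6^{-k},\quad A=\max_{1\le j\le J}\frac{q_j^2}{q_{j-1}^{k/2}}.$$

*Proof.* See Appendix E.

After the opening, about half of the stocks are overbought. Each round of coins passes part of this excess to a coarser scale, until it appears in the total position. The trader can offset it only by delaying stocks whose volume has finished. The possibility of a test limits such delays.

We now choose the scales, noting that $\log_2A=\max_j(2p_j-kp_{j-1}/2)$.

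- For $k=3$, let $p-p_j=\lfloor3(p-p_{j-1})/4\rfloor$. Then $A\le4N^{1/6}$ and $J\le C\log(2p)$.
- For $k=4$, let $p_j=\min(p,j\lceil\sqrt p\rceil)$. Then $A\le4^{\lceil\sqrt p\rceil}$ and $J\le\lceil\sqrt p\rceil$.
- For $k\ge5$, let $p_j=\min(p,\lfloor5p_{j-1}/4\rfloor+1)$. Then $A\le4$ and $J\le C\log(2p)$.

For general $N$, use the largest $2^{kp}\le N$, or the single-stock example if $N<2^k$. This completes the proof of Theorem 1.

The lower bound needs both uncertainty and the ban on selling. A trader who foresees the volume can distribute each lot over the $J+3$ trading dates, subject to $(k+2)(J+2)$ equations for zero exposure. A basic solution splits at most that many lots, so rounding it costs only $O(J)$. A trader who may sell can take a new basic solution in each period, at a cost of $O(1)$.

### 4.2. Constant covariance

**Proposition 6.** *In place of Assumption 1, let the $\sigma_i$ be arbitrary known constant vectors in the unit ball of $\mathbb R^d$. With at most $N$ stocks and $M$ lots, the worst-case lot-size error is*

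- *$O(\log^{10}M)$ for $d\le3$;*
- *$O(N^{1/3}\log^{10}M)$ for $d=4$;*
- *at least $N^{1/3-o(1)}$ for $d=5$;*
- *$N^{1/2-o(1)}$ for $d\ge6$.*

*Proof.* For the first two claims, we may take $d\in\{3,4\}$. Divide the nonzero loadings into $2d$ classes, according to the position and sign of a coordinate of largest absolute value. Within a class, after permuting coordinates,
$$\sigma_i=w_i(\pm1,\,2x_{i1}-1,\dots,2x_{i,d-1}-1),\qquad x_i\in[0,1]^{d-1},\quad w_i\in(0,1].$$
The map in parentheses is a constant multiple of a regular map. Apply Proposition 1 with $k=d-1$ to each class, and add the errors.

The lower bounds are those of Section 4.1 with $k=3$ and $k=4$. Independent rounding gives the upper bound $N^{1/2}/2$ for every $d$. $\square$

## 5. Conclusion

Under Assumption 1, and with polynomially many lots, the worst-case exponent of the lot-size error in a dynamic VWAP trade is $0$ for at most two characteristics, $1/3$ for three, and $1/2$ for four or more. With two characteristics, a broker can optimize as if shares were divisible and round in real time, at a polylogarithmic cost. With four, no strategy improves on the worst-case exponent of independent rounding.

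These statements concern factor risk. Suppose that each lot also carries an independent risk with volatility $s$. By the last part of Proposition 1, the upper bounds grow by at most $Cs\sqrt N\log^3M$. Single lots with $m_i=1/2$ show that $s\sqrt N/2$ is unavoidable.

The results are asymptotic and concern the worst case. We have not optimized the logarithmic factors or the computation before the opening. For unrestricted constant covariance, the exponents at ranks four and five remain open.

## Appendix A. Proof of Proposition 2

Fix $G$ and $f\in\mathcal C$. Subtract from $f$ a supporting affine function at $\bar x_G$. The result $\tilde f$ is nonnegative, and $\sum_{l\in G}\tilde f(x_l)=\Gamma_G(f)$. The expression in (c) is unchanged when $f$ is replaced by $\tilde f$. Its upper bound follows, and its lower bound is Jensen's inequality. The same replacement shows that
$$\Big|\sum_{l\in G}\alpha_lf(x_l)\Big|\le\Gamma_G(f)\quad\text{if }|\alpha_l|\le1\text{ and }\sum_{l\in G}\alpha_l(1,x_l)=0.\tag{A.1}$$

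**Part (a).** If $n<16L^2$, any grouping has total gap at most $2n\le32L^2$. Suppose that $n\ge16L^2$, and put $\rho=n^{1-2/k}$. We shall find at least $n/(64L^2)$ disjoint groups whose total gap is at most $CL\rho\log n$ for every $f\in\mathcal C$. Repeating this on the unused lots $O(L\log n)$ times proves (a).

*One function.* We use the idea of Dudley's (1974) approximation of convex bodies. Fix $f$, with subgradients $p_x$ of norm at most one. Cut $[-1,2]^k$ into $h^k$ equal cubes, where $h=\lfloor(n/(2L))^{1/k}\rfloor$. Classify the lots by the cube that contains $x+p_x$, and form as many groups of $L$ as possible within each class. At most $n/2$ lots are left over. For $x$ and $x'$ in the same class,
$$0\le f(x')-f(x)-\langle p_x,x'-x\rangle\le\langle p_{x'}-p_x,x'-x\rangle\le\tfrac14|x'+p_{x'}-x-p_x|^2\le Ch^{-2}.$$
Subtracting the supporting function at one member shows that each group has $\Gamma_G(f)\le CL(L/n)^{2/k}$. A uniformly chosen group contains any given lot with probability at most $2L/n$.

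*All functions.* Consider the distributions on $L$-subsets of $U$ that include each lot with probability at most $2L/n$. They form a polytope, and the expected gap is bilinear in the distribution and $f$. By the minimax theorem, one such distribution satisfies
$$E\,\Gamma_G(f)\le CL(L/n)^{2/k}\quad\text{for all }f\in\mathcal C.$$
Draw $m=\lfloor n/(16L^2)\rfloor$ independent groups $G_s$ from it, and put $\gamma_s(f)=\Gamma_{G_s}(f)/L$. Then $\gamma_s\ge0$ on $\mathcal C$, $|\gamma_s(f)-\gamma_s(f')|\le2\|f-f'\|_\infty$, and $E\sum_s\gamma_s(f)\le C\rho$.

*Uniformity of the sample.* By Bronshtein (1976), $\mathcal C$ has a $2^{-j}$-net $\mathcal C_j\subset\mathcal C$ in the supremum norm with $\log|\mathcal C_j|\le C2^{jk/2}$, for each $j\ge0$. Put $\mathcal C_{-1}=\{0\}$, and let $j^*$ be the first index with $2^{-j^*}\le n^{-2/k}$.

For $f\in\mathcal C_j$ and $f'\in\mathcal C_{j-1}$ at distance at most $3\cdot2^{-j}$, consider
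$$X_{f,f'}=\sum_s\big(\gamma_s(f)-\gamma_s(f')\big)_+.$$
Its terms are independent and lie in $[0,b]$, where $b=6\cdot2^{-j}$. Each is at most $\gamma_s(f)$, so $EX_{f,f'}\le C\rho$. Since $e^u\le1+(e-1)u$ on $[0,1]$, we have $Ee^{X_{f,f'}/b}\le e^{C\rho/b}$. Hence, for $j\le j^*$,
$$E\max_{f,f'}X_{f,f'}\le C\rho+Cb\,2^{jk/2}\le C\rho.$$
Approximate any $f\in\mathcal C$ successively in $\mathcal C_0,\dots,\mathcal C_{j^*}$. The last remainder contributes at most $2m2^{-j^*}\le2\rho$. Therefore
$$E\sup_{f\in\mathcal C}\sum_s\gamma_s(f)\le C\rho\log n.$$

A given draw meets another draw with probability at most $mL\cdot2L/n\le1/8$. So, with probability at least $3/4$, at least half of the draws meet no other. With probability at least $1/2$, the supremum is at most twice the bound above. Take an outcome in both events, and keep the draws that meet no other. Discarding draws cannot raise the total gap, and $m/2\ge n/(64L^2)$.

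**Part (b).** Start with $\xi_l=1/2$ for all lots. Apply (a), with $L=8$, to the lots whose $\xi_l$ is fractional. In each group, move $\xi$ to a vertex of the part of $[0,1]^G$ on which $\sum_{l\in G}\xi_lw_l(1,x_l)$ keeps its value. At most $k+1\le4$ coordinates of the group remain fractional.

By (A.1), this round changes $\sum_l\xi_lw_l\delta_{x_l}$ by at most $Cn^{1-2/k}\log^2(2n)$ in norm. If at least eight coordinates were fractional, it fixes at least a quarter of them. After $O(\log(2n))$ rounds fewer than eight remain. Round these arbitrarily, and let $S=\{l:\xi_l=1\}$. $\square$

## Appendix B. Proof of Proposition 3

Let $\pi$ range over couplings of $(\mu_a)$ and $(\lambda_b)$. By the minimax theorem,
$$D:=\min_\pi\sum_a\Big|\sum_b\pi_{ab}(z_a-z_b)\Big|=\max_{|p_a|\le1}\min_\pi\sum_{a,b}\pi_{ab}\langle p_a,z_a-z_b\rangle.$$
Fix maximizing vectors $p_a$. Linear programming duality gives numbers $\alpha_a$ and $\gamma_b$ with
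$$\alpha_a-\gamma_b\le\langle p_a,z_a-z_b\rangle,\qquad D=\sum_a\mu_a\alpha_a-\sum_b\lambda_b\gamma_b.$$
The function $f(z)=\max_a\{\alpha_a+\langle p_a,z-z_a\rangle\}$ is convex and 1-Lipschitz, with $f(z_a)\ge\alpha_a$ and $f(z_b)\le\gamma_b$. Since the masses are equal, we may subtract $f(0)$. Thus $D\le\|\mu-\lambda\|$.

For a minimizing $\pi$,
$$\sum_{a,b}\pi_{ab}|z_b-z_a|^2=\int|z|^2d(\lambda-\mu)+2\sum_a\Big\langle z_a,\sum_b\pi_{ab}(z_a-z_b)\Big\rangle\le C\|\mu-\lambda\|.$$
Put $K_{ab}=\pi_{ab}/\mu_a$, and expand $g(z_b)$ about $z_a$. The linear terms contribute at most $CD$. The last display bounds the remainders. $\square$

## Appendix C. Proof of Proposition 4

Put $\delta=1/(4M)$ and $b=70\Lambda$. Take one step at node $a$ for each positive multiple of $\delta$ that $F_a$ reaches or passes. Simultaneous steps are taken in a fixed order. There are at most $8M^2$ steps, and the unprocessed inflow never exceeds $1/4$ in total.

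Write $\phi_s$ and $\omega_s$ for the data of the node at step $s$. Start from $W_0=0$. Let $\chi_s$ be $\langle W_{s-1},\phi_s\rangle/b$, truncated to $[-1,1]$. Issue a ticket with probability $\delta(1-\chi_s)/\omega_s$. With $\iota_s$ the indicator of a ticket, set
$$W_s=W_{s-1}+(\omega_s\iota_s-\delta)\phi_s.$$
The variables $\eta_s=\omega_s\iota_s-\delta(1-\chi_s)$ are martingale differences. They satisfy $|\eta_s|\le1$, and have conditional variance at most $2\delta$.

Define the deterministic self-adjoint maps $A_su=u-(\delta/b)\langle u,\phi_s\rangle\phi_s$, and put
$$\widetilde W_0=0,\qquad\widetilde W_s=A_s\widetilde W_{s-1}+\eta_s\phi_s.$$
Fix $s$ and a vector $\theta$ of norm at most one. Let $\theta_s=\theta$ and $\theta_{r-1}=A_r\theta_r$. Then
$$\langle\widetilde W_s,\theta\rangle=\sum_{r\le s}\eta_r\langle\phi_r,\theta_r\rangle,\qquad|\theta_{r-1}|^2\le|\theta_r|^2-\frac\delta b\langle\phi_r,\theta_r\rangle^2.$$
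So this martingale sum has increments bounded by one and total conditional variance at most $2b$.

For such a sum with variance bound $V$, Freedman's (1975) inequality bounds the probability of an absolute value above $x$ by $2\exp(-x^2/(2V+2x/3))$. Thus
$$\Pr\big(|\langle\widetilde W_s,\theta\rangle|>b\big)\le2e^{-b/5}=2M^{-14}.$$
Apply this to every pair $(\widetilde W_{s-1},\phi_s)$, and to the given $\theta$ at the last step taken by time $t$. The total failure probability is at most $18M^{-12}\le M^{-8}$. Outside these failures, induction shows that truncation never acts and $W=\widetilde W$. Adding the unprocessed inflow gives the claim. $\square$

## Appendix D. Proof of Proposition 1

Fix $y$, and put $\xi_a=T_a-F_a$. Values at time $1$ are taken before the closing purchase. There are at most $2M$ nodes, and at most $M$ on each level.

**Flows stay close to the plan.** Let $\mathcal G_j$ be the event that
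$$\Big|\sum_{a\text{ in level }j'}\xi_a(1)\Pi_{ab}\Big|\le C\Lambda^{3/2}\quad\text{for all }j'\le j\text{ and all nodes }b,$$
where $C$ is $71$ times the constant in (6). Let $\mathcal G_{-1}$ be the sure event. Put $\zeta_b=\sum_a\xi_a(1)\Pi_{ab}$, so that
$$\zeta_b=\xi_b(1)+\sum_a\zeta_aK_{ab},$$
where the last sum runs over the level before that of $b$. For $b$ in level $j$, the event $\mathcal G_j$ implies $|\zeta_b|\le C\Lambda^{5/2}\le0.4L$, provided that $C_1$ is large.

We claim that on $\mathcal G_j$ every node $b$ of level $j$ satisfies
$$T_b(1)=\lambda_b+\zeta_b\le2\lambda_b,\qquad O_b(1)=\mu_b+\zeta_b\le2\mu_b.\tag{D.1}$$
The first equality holds by definition on level $0$. On later levels it follows by induction, because $F_b(1)=\sum_a(\mu_a+\zeta_a)K_{ab}$. By (4), a node that holds lots then receives enough tickets to buy them all. This gives the second equality, and (4) gives both inequalities. A node without lots has $\zeta_b=0$.

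In particular, on $\mathcal G_{j-1}$ the total inflow of level $j$ is at most $2M$. These inflows depend only on the random numbers of earlier levels, so Proposition 4 applies conditionally. It gives $\Pr(\mathcal G_{j-1}\setminus\mathcal G_j)\le2M^{-7}$.

The sum in (2) always has norm at most $M$. The complement of $\mathcal G=\mathcal G_J$ therefore contributes only $O(1)$ to (2).

**Decomposition of the error.** At $t=1$ the error is zero. Fix $t<1$, and omit it from the notation. The weight bought at $a$ is $F_a+\xi_a-O_a$. Hence the sum in (2) equals $Z_1+Z_2+Z_3-Z_4$, where
$$Z_1=\sum_a\sum_{l\text{ bought at }a}w_l\big(g(x_l)-g(z_a)\big),\qquad Z_2=\sum_a\xi_ag(z_a),$$
$$Z_3=\sum_{a\text{ in levels}<J}O_a\Big(\sum_bK_{ab}g(z_b)-g(z_a)\Big),\qquad Z_4=\sum_{a\text{ in level }J}O_ag(z_a).$$

On $\mathcal G$ we have $0\le O_a\le2\mu_a$. Proposition 3 and (5) give $|Z_3|\le C\Lambda R$. The stopping rule gives $|Z_4|\le2w(U_{J+1})\le80R$.

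For $Z_2$, let $g^1,\dots,g^d$ be the components of $g$. Regularity gives $\sum_p\|g^p\|_{H^2}^2\le C$, whatever the value of $d$. On $\mathcal G$, the sum of $|\xi_a|$ over any level is at most $4M$. Apply Proposition 4 in the direction $(g^p,0)$, and use (6). This gives
$$E\Big[1_{\mathcal G}\Big(\sum_{a\text{ in level }j}\xi_ag^p(z_a)\Big)^2\Big]\le C\Lambda\big(\Lambda^2+M^{-6}\big)\|g^p\|_{H^2}^2.$$
Sum over $p$, and apply Minkowski's inequality over the levels. We obtain $(E1_{\mathcal G}|Z_2|^2)^{1/2}\le C\Lambda^{5/2}$.

Level $0$ contributes nothing to $Z_1$. On a level $j\ge1$, Proposition 2(c) with $f=|x|^2/4$ gives
$$\sum_G\sum_{l\in G}w_l|x_l-z_G|^2\le4R.$$
Expand $g$ about each $z_G$. The second-order remainders total at most $CR$.

For the linear terms, condition on the numbers of tickets at this level. These numbers are independent of the random orders of the lots on the same level. The vectors $u_l=w_lDg(z_G)(x_l-z_G)$ sum to zero over $G$. Their sum over a uniform $s$-subset of $G$ has mean zero and second moment
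$$\frac{s(L-s)}{L(L-1)}\sum_{l\in G}|u_l|^2\le\sum_{l\in G}|u_l|^2.$$
Different groups are conditionally independent, so the linear terms of the level have second moment at most $CR$. Consequently $(E|Z_1|^2)^{1/2}\le C\Lambda R$.

The four bounds add up to at most $C\Lambda R=C\Lambda^{10}N^{1-2/k}$, which proves (2).

Finally, let $a$ be the level-$0$ node of stock $i$. At most $L$ lots of the stock lie outside this node, so $|n_i-y_i|\le L+|\xi_a|/w_i$. Proposition 4, applied in the coordinate $a$ of the second component of (6), gives $E1_{\mathcal G}\xi_a^2\le C\Lambda^3$. Since $|n_i-y_i|\le M$ off $\mathcal G$, we conclude that $E(n_i-y_i)^2\le C\Lambda^6$. $\square$

## Appendix E. Proof of Proposition 5

Drop the factor $1/(k+1)$ from $\sigma_i$, which changes only the constant $c$. Let $\varepsilon=\mathcal E(n)$. In each period, choose a deterministic time at which the expected squared norm of the exposure is at most $(J+2)\varepsilon^2$.

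Let $u^j\in\{0,1\}^N$ record the unbought lots at the chosen time in state $r^j$. The trader cannot yet distinguish among the values $h\le j$. So, for all these values, $u^j$ is the same function of the coins already used, the Brownian motion and the private random numbers. We regard it as this function.

Let $u^{j,l,\tau}$ record the unbought lots at the chosen time in the next period, when the test $(j,l,\tau)$ takes place. Since the trader cannot sell,
$$0\le u^{j-1}\le u^j,\qquad0\le u^{j,l,\tau}\le u^j.$$
Each value of $h$ has probability $1/J$. With $\eta=(J+1)\varepsilon$, the Cauchy–Schwarz inequality gives
$$E\Big|\sum_i(u_i^j-r_i^j)\sigma_i\Big|\le\eta\qquad(0\le j\le J),\tag{E.1}$$
$$\sum_l\int_0^1E\Big|\sum_i\big(u_i^{j,l,\tau}-r_i^j1\{x_{il}>\tau\}\big)\sigma_i\Big|\,d\tau\le k\eta\qquad(0\le j<J).\tag{E.2}$$

**Step 1: the test controls nonlinear exposures.** For $j<J$, put
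$$Y_l^j(\tau)=\sum_i(u_i^j-r_i^j)(x_{il}-\tau)_+.$$
Because $0\le u^{j,l,\tau}\le u^j$,
$$Y_l^j(\tau)\ge\sum_i\big(u_i^{j,l,\tau}-r_i^j1\{x_{il}>\tau\}\big)(x_{il}-\tau).$$
Now $x_{il}-\tau$ is the inner product of $\sigma_i$ with a vector of norm at most $\sqrt2$. So (E.2) bounds the expected integrals of the negative parts of the $Y_l^j$ by $\sqrt2k\eta$ in total. On the other hand,
$$\sum_l\int_0^1Y_l^j(\tau)\,d\tau=\tfrac12\sum_i(u_i^j-r_i^j)|x_i|^2,$$
which (E.1) controls. Since $|Y|=Y+2Y_-$, we obtain
$$E\sum_l\int_0^1|Y_l^j(\tau)|\,d\tau\le C\eta.\tag{E.3}$$

**Step 2: few finished stocks can be delayed.** For $1\le j\le J$, let $H_j$ be the sum of $u_i^{j-1}$ over the stocks whose $j$-cube does not survive.

For each coordinate $l$, choose a $C^2$ function $\psi_l:[0,1]\to[0,1]$ that equals $1$ on the generation-$j$ intervals with tails and $0$ on those with heads. The gaps between the intervals allow $|\psi_l''|\le C4^jq_j^2$. Also $\psi_l'(0)=0$, since the first interval starts at $0$. Thus
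$$\psi_l(x)=\psi_l(0)+\int_0^1\psi_l''(\tau)(x-\tau)_+\,d\tau.$$
Since $r_i^{j-1}\psi_l(x_{il})=0$ for all $i$ and $l$,
$$H_j\le\sum_l\sum_i(u_i^{j-1}-r_i^{j-1})\psi_l(x_{il})\le k\Big|\sum_i(u_i^{j-1}-r_i^{j-1})\Big|+C4^jq_j^2\sum_l\int_0^1|Y_l^{j-1}(\tau)|\,d\tau.$$
By (E.1) and (E.3),
$$EH_j\le C4^jq_j^2\eta.\tag{E.4}$$

**Step 3: excess purchases pass to the next scale.** For a $j$-cube $Q$, put
$$e_j(Q)=\sum_{x_i\in Q}(r_i^j-u_i^j),\qquad D_j=\sum_Qe_j(Q)_+.$$
For a $(j-1)$-cube $Q'$, put
$$Z(Q')=\sum_{Q\subset Q'}1\{Q\text{ survives}\}\,e_j(Q).$$
Further purchases can only increase the excess in a surviving cube. The other cubes contribute $-H_j$ in total. Therefore
$$D_{j-1}\ge\sum_{Q'}Z(Q')_+-H_j.\tag{E.5}$$

Condition on $r^j$ and $u^j$, which are independent of the generation-$j$ coins. Then $Z(Q')$ is a multilinear polynomial of degree at most $k$ in independent random signs. Its coefficients of degree $k$ are the numbers $2^{-k}e_j(Q)$, attached to distinct monomials.

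Bonami's (1970) inequality states that $\|Z\|_4\le3^{k/2}\|Z\|_2$ for such a polynomial. Together with Hölder's inequality $\|Z\|_2^3\le\|Z\|_1\|Z\|_4^2$, it gives $\|Z\|_1\ge3^{-k}\|Z\|_2$. There are $(q_j/q_{j-1})^k$ cubes $Q$ in $Q'$. So, conditionally,
$$E|Z(Q')|\ge6^{-k}\Big(\sum_{Q\subset Q'}e_j(Q)^2\Big)^{1/2}\ge6^{-k}\Big(\frac{q_{j-1}}{q_j}\Big)^{k/2}\sum_{Q\subset Q'}|e_j(Q)|.$$
The conditional mean of $\sum_{Q'}Z(Q')$ is $2^{-k}\sum_i(r_i^j-u_i^j)$. Using $Z_+=(|Z|+Z)/2$ with (E.1), (E.4) and (E.5), we obtain
$$ED_{j-1}\ge\vartheta\Big(\frac{q_{j-1}}{q_j}\Big)^{k/2}ED_j-C4^jq_j^2\eta.\tag{E.6}$$

**Step 4: summation.** Multiply (E.6) by $\vartheta^{j-1}q_{j-1}^{-k/2}$, and sum over $j$. Since $4\vartheta<1/2$,
$$ED_0\ge\vartheta^JN^{-1/2}ED_J-CA\eta.$$
There is only one $0$-cube, so $ED_0\le\eta$ by (E.1). Each $J$-cube contains one stock, with $r_i^J=1/2$. Hence
$$D_J=\tfrac12\#\{i:u_i^J=0\}=\tfrac N4+\tfrac12\sum_i(r_i^J-u_i^J),$$
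and $ED_J\ge N/4-\eta/2$. As $A\ge1$, these inequalities give $\vartheta^J\sqrt N\le CA\eta$. Substituting $\eta=(J+1)\varepsilon$ proves the proposition. $\square$

## References

Alweiss, R., Liu, Y.P., Sawhney, M., 2021. Discrepancy minimization via a self-balancing walk. *Proceedings of the 53rd ACM Symposium on Theory of Computing*, 14–20.

Bárány, I., Grinberg, V.S., 1981. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra and its Applications* 41, 1–9.

Bonami, A., 1970. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier* 20, 335–402.

Bronshtein, E.M., 1976. $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal* 17, 393–398.

Busseti, E., Boyd, S., 2015. Volume weighted average price optimal execution. arXiv:1509.08503.

Cembrano, J., Correa, J., Griesbach, S.M., Verdugo, V., 2025. Online proportional apportionment. arXiv:2510.14752.

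Connor, G., Linton, O., 2007. Semiparametric estimation of a characteristic-based factor model of common stock returns. *Journal of Empirical Finance* 14, 694–717.

Dudley, R.M., 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10, 227–236.

Dwivedi, R., Mackey, L., 2024. Kernel thinning. *Journal of Machine Learning Research* 25.

Freedman, D.A., 1975. On tail probabilities for martingales. *Annals of Probability* 3, 100–118.

Frei, C., Westray, N., 2015. Optimal execution of a VWAP order: a stochastic control approach. *Mathematical Finance* 25, 612–639.

Gozlan, N., Roberto, C., Samson, P.-M., Tetali, P., 2017. Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis* 273, 3327–3405.

Guéant, O., Royer, G., 2014. VWAP execution and guaranteed VWAP. *SIAM Journal on Financial Mathematics* 5, 445–471.

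Gupta, A., Gurunathan, V., Krishnaswamy, R., Kumar, A., Singla, S., 2022. Online discrepancy with recourse for vectors and graphs. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*. arXiv:2111.06308.

Konishi, H., 2002. Optimal slice of a VWAP trade. *Journal of Financial Markets* 5, 197–221.

Kulkarni, J., Reis, V., Rothvoss, T., 2024. Optimal online discrepancy minimization. *Proceedings of the 56th ACM Symposium on Theory of Computing*.

Mitchell, D., Białkowski, J., Tompaidis, S., 2020. Volume-weighted average price tracking: a theoretical and empirical study. *IISE Transactions* 52, 864–889.

Russo, M., Wei, J., 2026. The online Steinitz problem. arXiv:2610.16715.

Strassen, V., 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 423–439.
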